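# Three Ways of Separating Points: Fixed-Time Controllability of Scalar Ensembles with a Lipschitz Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar linear ensemble is uniformly ensemble controllable exactly when its Ensemble Controllability Gramian has linearly independent rows. Separating points, in the Stone–Weierstrass sense, asks only that these rows be distinct. We determine which condition applies when the same globally Lipschitz nonlinearity $f$ is added to every system. We assume that the linear drift coefficient is finite-to-one, that one input acts equally on all systems, and that the time horizon is fixed. Exactly three criteria occur. If $f$ is affine up to a bounded term, the rows must be linearly independent. If it is not, but is convex or concave up to a bounded term, the rows must be in convex position. For every other $f$, they must be distinct. Each condition is necessary and sufficient. For a real parameter, the last two cases therefore require at most three and two inputs, respectively, however many injective branches the drift has.

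## I. Introduction

Ensemble control concerns families of systems that receive one broadcast input. Li, Zhang, and Tie [1] characterized uniform ensemble controllability of the scalar family $\dot x=a(\beta)x+\sum_i b_i(\beta)u_i$. For each value $\eta$ of $a$, their Ensemble Controllability Gramian $D(\eta)$ has one row $(b_1(\beta),\dots,b_m(\beta))$ for each $\beta\in a^{-1}(\eta)$. The family is controllable if and only if these rows are always linearly independent. Their explanation rests on separating points. Yet $a,b_1,\dots,b_m$ separate points as soon as the rows of each $D(\eta)$ are distinct, which is much weaker. This gap suggests a question. *If all systems share a nonlinearity, when is separating points itself the criterion, and what other criteria can occur?*

The linear theory has been developed further through complex approximation [2] and the Stone–Weierstrass theorem for modules [3]. Chen [4] showed that real-analytic linear ensembles are never controllable over parameter domains of dimension two or more. For nonlinear ensembles, Agrachev, Baryshnikov, and Sarychev [5] obtained genericity results for finite families and a Lie-algebraic sufficient condition for analytic driftless families. In finite dimensions, controllability of a linear system survives bounded nonlinear perturbations [6]. Sontag and Sussmann [7] proved that certain sigmoidal networks are controllable when the rows of the input matrix are nonzero and distinct up to sign. We know of no earlier necessary and sufficient test that covers all Lipschitz nonlinearities, even for finite ensembles.

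In this paper, we give such a test for finite-to-one drifts, with one uniform input and a fixed horizon. Between the rank condition and separation of points there is exactly one further criterion, convex position, which is familiar from Korovkin's approximation theory [8]. The main new ingredient is a rigidity result for one-sided functional inequalities (Lemma 3), in the spirit of the Hyers–Ulam theorem on approximately convex functions [9]. Controls are constructed by the saturation method of [10], [11]. The passage from level sets to the whole ensemble adapts the module argument of [3] to convex sets, using a standard patching device [12].

Section II treats scalar ensembles and examines the role of each assumption. Section III treats multi-dimensional ensembles. Two technical proofs are given in the appendices.

## II. Uniform ensemble controllability of one-dimensional semilinear ensemble systems

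Let $K$ be a compact metric space, and let $E=C(K,\mathbb R)$ carry the uniform norm. We consider
$$
\frac{d}{dt}x(t,\beta)=a(\beta)x(t,\beta)+f(x(t,\beta))+G(x(t,\cdot))(\beta)+\sum_{i=1}^m b_i(\beta)u_i(t) \tag{1}
$$
with piecewise constant real controls, under the following standing assumptions.

- The functions $a,b_1,\dots,b_m$ belong to $E$, and $b_1\equiv1$.
- The function $f:\mathbb R\to\mathbb R$ is globally Lipschitz, with constant $L$.
- The map $G:E\to E$ is globally Lipschitz, and $\sup_x\|G(x)\|<\infty$.

The case $G=0$ is the main one. The term $G$ allows a bounded interaction between the systems. Solutions of (1) exist in $E$ for all times.

**Definition 1 (Ensemble Controllability).** The system (1) is *uniformly ensemble controllable in time $T>0$* if, for all $x_0,x_F\in E$ and $\varepsilon>0$, some control steers $x_0$ to a state with $\|x(T,\cdot)-x_F\|<\varepsilon$. It is controllable *with free horizon* if this holds with $T$ allowed to depend on $x_0,x_F,\varepsilon$.

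The two notions agree for linear ensembles [2], and [1] uses the second. We work with the first and compare them in Corollary 2.

### A. Reduction to the level sets of the drift

Call $w\in E$ a *jump* if, for every $x\in E$ and $\varepsilon>0$, some control steers $x$ to within $\varepsilon$ of $x+w$ in time less than $\varepsilon$. The set $W$ of jumps is closed, and it is closed under addition. It contains every $\sum_i\xi_ib_i$, as one sees by applying $u=\xi/\tau$ for a time $\tau\to0$. Hence
$$V=\{v\in E:\mathbb Rv\subset W\}$$
is a closed subspace containing $b_1,\dots,b_m$, and in particular the constants. Write $f(v)$ for $f\circ v$, and put
$$F(v)=av+f(v),\qquad S=\overline{\operatorname{conv}F(V)+V}.$$

**Lemma 1.**

(i) *If $s_k\in S$, $M_k\to+\infty$, and $s_k/M_k\to w$, then $\lambda w\in W$ for all $\lambda>0$.*

(ii) *If $V=E$, and in particular if $S=E$, then (1) is uniformly ensemble controllable in every time $T>0$.*

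*Proof.* See Appendix A. □

The next lemma shows that $f$ cannot destroy the directions generated by the linear part.

**Lemma 2.** *We have $aV\subset V$. Consequently, $\chi(a)V\subset V$ for every continuous $\chi:a(K)\to\mathbb R$, and $S=\overline{\operatorname{conv}f(V)+V}$.*

*Proof.* Evaluating $F$ at constants gives $\pm ka=F(\pm k)-f(\pm k)\in S$. Thus $a\in V$ by Lemma 1.

By the Arzelà–Ascoli theorem, a subsequence of $f(ny)/n$ converges locally uniformly to a Lipschitz function $g$. Let $y_0$ be a point where $g$ has a derivative $\sigma$. Choose $n_k\ge k^2$ such that $|f(n_ky)/n_k-g(y)|\le k^{-2}$ on $[y_0-1,y_0+1]$. With $c_k=n_ky_0$ and $R_k=n_k/k\to\infty$, we obtain
$$\frac{f(c_k+R_ky)-f(c_k)}{R_k}\longrightarrow\sigma y\qquad\text{uniformly for }|y|\le1 .$$
For $v\in V$ with $\|v\|\le 1$, the functions
$$s_k=F(c_k+R_kv)-c_ka-f(c_k)-\sigma R_kv$$
lie in $S$, and $s_k/R_k\to av$. Applying Lemma 1 to this sequence for $v$ and for $-v$ gives $av\in V$. The second assertion follows from the Weierstrass theorem, and the third from $F(v)-f(v)\in V$. □

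We call $a$ *finite-to-one* if each level set $a^{-1}(\eta)=\{\beta^1,\dots,\beta^{\kappa(\eta)}\}$ is finite. No uniform bound on $\kappa(\eta)$ is assumed. The drift of every controllable scalar linear ensemble has this property [1]. The Gramian $D(\eta)\in\mathbb R^{\kappa(\eta)\times m}$ then has the rows
$$d_j=(1,b_2(\beta^j),\dots,b_m(\beta^j)),\qquad j=1,\dots,\kappa(\eta).$$

**Proposition 1.** *Let $a$ be finite-to-one. Suppose that, for each $\eta\in a(K)$, the only $\mu\in\mathbb R^{\kappa(\eta)}$ satisfying*
$$\sum_j\mu_jd_j=0\qquad\text{and}\qquad\inf_{\xi\in\mathbb R^m}\sum_j\mu_jf(d_j\xi)>-\infty \tag{2}$$
*is $\mu=0$. Then (1) is uniformly ensemble controllable in every time $T>0$.*

*Proof.* We first show that
$$\chi(a)s+(1-\chi(a))s'\in S \tag{3}$$
for $s,s'\in S$ and continuous $\chi:a(K)\to[0,1]$. By Lemma 2 and convexity, it suffices to treat $s=f(v)$ and $s'=f(v')$ with $v,v'\in V$. Writing $y_+=\max(y,0)$, set
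$$\chi_j=\min\{1,(N\chi-j+1)_+\},\qquad v_j=\chi_j(a)v+(1-\chi_j(a))v'\in V,\qquad j=1,\dots,N.$$
We have $\sum_j\chi_j=N\chi$, and at each point at most one $\chi_j$ differs from both $0$ and $1$. Therefore
$$\Big\|\frac1N\sum_{j=1}^Nf(v_j)-\chi(a)f(v)-(1-\chi(a))f(v')\Big\|\le\frac{L\|v-v'\|}{N}.$$
Letting $N\to\infty$ proves (3).

The restrictions of the elements of $S$ to $a^{-1}(\eta)$ form a convex subset of $\mathbb R^{\kappa(\eta)}$. This subset contains $(f(d_j\xi)+d_j\xi')_j$ for all $\xi,\xi'\in\mathbb R^m$. If it were not dense, it would lie in a half-space, whose inner normal would be a nonzero solution of (2). Hence it is dense.

Now fix $w\in E$ and $\varepsilon>0$. For each $\eta$, choose $s_\eta\in S$ with $|s_\eta-w|<\varepsilon$ on $a^{-1}(\eta)$. By compactness, this inequality holds on $a^{-1}(U_\eta)$ for some neighborhood $U_\eta$ of $\eta$. Choose a continuous $\chi_\eta$ with values in $[0,1]$, supported in $U_\eta$ and equal to $1$ near $\eta$. Finitely many sets $\{\chi_{\eta_l}=1\}$, $l=1,\dots,q$, cover $a(K)$.

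Starting from any $s^{(0)}\in S$, define
$$s^{(l)}=\chi_{\eta_l}(a)s_{\eta_l}+(1-\chi_{\eta_l}(a))s^{(l-1)}.$$
These functions lie in $S$ by (3). At each $\beta$, the inequality $|s^{(l)}(\beta)-w(\beta)|<\varepsilon$ holds at some step and is preserved by all later steps. Thus $\|s^{(q)}-w\|<\varepsilon$. It follows that $S=E$, and Lemma 1 applies. □

### B. Ensembles with finite-to-one drift

Three systems already show how the shape of $f$ matters.

**Example 1.** Let $K=\{-1,0,1\}$, $a=0$, $G=0$, and $(b_1,b_2)=(1,\beta)$. The rows of the Gramian are distinct but collinear. The inputs do not act directly on $s=x(0)-\frac12(x(-1)+x(1))$, which obeys
$$\dot s=f(x(0))-\tfrac12\big(f(x(-1))+f(x(1))\big).$$
For $f=\tanh$, this velocity is bounded. For convex $f$, Jensen's inequality prevents $s$ from passing from negative to positive values. For $f=\operatorname{arsinh}$, the states $\pm(0,R,2R)$ have $s=0$ and give velocities tending to $\pm\infty$ as $R\to\infty$.

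**Definition 2.** A Lipschitz function $f$ is of

- *type I* if $f-g$ is bounded for some affine $g$;
- *type II* if it is not of type I, and $f-g$ is bounded for some convex or concave $g$;
- *type III* otherwise.

For types I and II, the limits $\sigma_\pm=\lim_{y\to\pm\infty}f(y)/y$ exist in $[-L,L]$, and all difference quotients of $g$ lie between them. Hence $\sigma_+=\sigma_-$ for type I and $\sigma_+\ne\sigma_-$ for type II. In particular, every unbounded Lipschitz $f$ with $f(y)=o(|y|)$ is of type III.

Condition (2) allows arbitrary weights $\mu$, so one might expect many classes of nonlinearities, such as one for each order of finite differences. The following lemma rules this out.

**Lemma 3.** *Let $f:\mathbb R\to\mathbb R$ be globally Lipschitz. Let $t_1,\dots,t_N$ be distinct real numbers, and let $\mu\in\mathbb R^N\setminus\{0\}$ satisfy $\sum_j\mu_j=\sum_j\mu_jt_j=0$. If there is a constant $C$ with*
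$$\sum_j\mu_jf(c+rt_j)\ge-C\qquad\text{for all }c,r\in\mathbb R,$$
*then $f$ is of type I or II.*

*Proof.* See Appendix B. □

**Theorem 1.** *Consider the system (1), with $f$ globally Lipschitz, $G$ bounded and Lipschitz, $b_1\equiv1$, and $a$ finite-to-one. Let $T>0$. The system is uniformly ensemble controllable in time $T$ if and only if, for every $\eta\in a(K)$,*

(I) *the rows of $D(\eta)$ are linearly independent, when $f$ is of type I;*

(II) *the rows of $D(\eta)$ are in convex position, that is, none is a convex combination of the others, when $f$ is of type II;*

(III) *the rows of $D(\eta)$ are distinct, when $f$ is of type III.*

*In the last case, the criterion says exactly that $a,b_1,\dots,b_m$ separate the points of $K$.*

*Proof.* (Sufficiency): Fix $\eta$ and let $\mu$ satisfy (2). By Proposition 1, it suffices to show that $\mu=0$. Since $b_1\equiv1$, we have $\sum_j\mu_j=0$. Case (I) is immediate.

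In case (II), fix $j$. A hyperplane strictly separates $d_j$ from the other rows. As all rows have first entry $1$, there is $\xi$ with $d_j\xi>0>d_i\xi$ for all $i\ne j$. Moreover,
$$f(Ry)/R\longrightarrow\sigma_-y+(\sigma_+-\sigma_-)y_+\qquad(R\to+\infty) \tag{4}$$
locally uniformly in $y$. Insert $R\xi$ in (2), divide by $R$, and pass to the limit. This gives $(\sigma_+-\sigma_-)\mu_j\ge0$. Thus the $\mu_j$ are all nonnegative or all nonpositive. Since they sum to zero, $\mu=0$.

In case (III), choose $\xi$ such that the numbers $t_j=d_j\xi$ are distinct. Then $\sum_j\mu_jt_j=0$. Since $c+rt_j=d_j(ce_1+r\xi)$, condition (2) bounds $\sum_j\mu_jf(c+rt_j)$ from below. As $f$ is of type III, Lemma 3 forces $\mu=0$.

(Necessity): Suppose that the condition fails at $\eta$, and write $x_j=x(t,\beta^j)$. We exhibit a nonzero linear combination $s$ of the $x_j$ such that, along every trajectory,
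$$\dot s\le\gamma(t)s+C,\qquad|\gamma(t)|\le\Gamma:=|\eta|+L, \tag{5}$$
where $C\ge0$ does not depend on the trajectory. In each case the controls cancel from $\dot s$, and $C$ accounts for $G$ and, in the first two cases, for $f-g$.

In case (I), take $\mu\neq0$ with $\sum_j\mu_jd_j=0$, and let $s=\sum_j\mu_jx_j$. Then (5) holds with $\gamma=\eta+\sigma_+$.

In case (II), write $d_j=\sum_{i\ne j}\nu_id_i$ as a convex combination, and put $\bar x=\sum_{i\neq j}\nu_ix_i$. If $g$ is convex, let $s=x_j-\bar x$. Jensen's inequality gives
$$\dot s\le\eta s+g(\bar x+s)-g(\bar x)+C.$$
This is (5), with $\gamma(t)$ between $\eta+\sigma_-$ and $\eta+\sigma_+$. If $g$ is concave, the same conclusion holds for $s=\bar x-x_j$.

In case (III), take $i\ne j$ with $d_i=d_j$, and let $s=x_i-x_j$. Then (5) holds with $\gamma(t)-\eta$ a difference quotient of $f$.

For trajectories starting at $0$, inequality (5) implies $s(T)\le CTe^{\Gamma T}$. On the other hand, $s$ is a continuous linear functional that takes arbitrarily large values on $E$. Hence the system is not controllable in time $T$. □

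**Corollary 1.** *In the setting of Theorem 1, let $K\subset\mathbb R$ and $\kappa=\sup_\eta\kappa(\eta)\le\infty$. The least number of inputs, counting $b_1\equiv1$, for which some choice of control fields gives controllability in time $T$ is*
$$\kappa\ \text{ for type I},\qquad\min\{\kappa,3\}\ \text{ for type II},\qquad\min\{\kappa,2\}\ \text{ for type III}.$$

*Proof.* The fields $b_i=\beta^{i-1}$ attain these numbers, by the Vandermonde determinant and the strict convexity of the parabola. Conversely, $D(\eta)$ has at most $m$ independent rows. For $m=1$ all rows coincide, and for $m=2$ they are collinear, so that no three are in convex position. □

**Example 2.** Let $a(\beta)=\cos\beta$ on $[0,N\pi]$ with $N\ge3$, so that $\kappa=N$. The ensemble needs $N$ inputs for $f=0$ or $f=\tanh$. It needs three for $f(y)=y_+$ or $f(y)=\log(1+e^y)$, and two for $f=\operatorname{arsinh}$. These numbers are unchanged when $f$ is multiplied by an arbitrarily small nonzero constant.

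In many cases, a free horizon leads to the same criterion.

**Corollary 2.** *In the setting of Theorem 1, the same conditions characterize controllability with free horizon in each of the following cases:*

(i) *$G=0$, and $f$ is convex, concave, or of type III;*

(ii) *$f$ is of type I or II, and $(a(\beta)+\sigma_-)(a(\beta)+\sigma_+)>0$ for all $\beta\in K$.*

*Proof.* Only necessity needs proof, and it suffices to find an invariant half-space. In case (i), inequality (5) holds with $C=0$, so $\{s\le0\}$ is invariant. In case (ii), there is $\delta>0$ such that either $\gamma\le-\delta$ always or $\gamma\ge\delta$ always. Then $\{s\le C/\delta\}$ or $\{s\le-1-C/\delta\}$, respectively, is invariant. □

**Remark 1 (Free Horizon).** Some restriction is needed in Corollary 2. Take $f=\sin$ in Example 1, where the rank condition fails. Jumps allow the state to be repositioned freely at fixed $s$. Choosing $x(-1)=-\pi/2$ and $x(1)\in\{-\pi/2,3\pi/2\}$ gives $\dot s=1\mp\cos s$, and one of these values is at least $1$. By symmetry, $\dot s\le-1$ is also available. Since $|\ddot s|\le2$ when $u=0$, repeated repositioning drives $s$ to any value. This ensemble is therefore controllable with free horizon, but in no fixed time.

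**Remark 2 (The Standing Assumptions).** Neither $b_1\equiv1$ nor the Lipschitz condition can be omitted. Both of the following ensembles on $K=[0,1]$ have an injective drift and satisfy the rank condition, but neither is controllable.

- For $\dot x=\beta x+|x|+u_1\cos2\pi\beta+u_2\sin2\pi\beta$, the mean $\int_0^1x\,d\beta$ never decreases.
- For $\dot x=2\beta x+x^2+u$, the variable $y=x+\beta$ obeys $\dot y=y^2-\beta^2+u$. The inequality $y(t,0)\ge y(t,1)$ is therefore preserved as long as the solution exists.

### C. Ensembles with infinite level sets

If $a$ has an infinite level set, then some $m+1$ rows are dependent, and the necessity proof shows that no nonlinearity of type I gives controllability in a fixed time. Other nonlinearities can do so, even over the multi-dimensional parameter domains on which the analytic linear ensembles of [4] fail.

**Proposition 2.** *Consider (1) with an arbitrary $a\in E$, and let $T>0$.*

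(i) *Let $K\subset\mathbb R^d$, let $f$ be of type II, and let the control fields be the Korovkin test functions $1,\beta_1,\dots,\beta_d,|\beta|^2$. Then (1) is uniformly ensemble controllable in time $T$.*

(ii) *Let $f(y)=\operatorname{sign}(y)|y|^\alpha$ for $|y|\ge1$, where $0<\alpha<1$. Then (1) is uniformly ensemble controllable in time $T$ if and only if $a,b_1,\dots,b_m$ separate the points of $K$.*

*Proof.* (i) Suppose that $S\ne E$. By the Hahn–Banach theorem, there is a nonzero signed measure $\mu$ on $K$ such that $\int s\,d\mu$ is bounded below on $S$. This measure annihilates $V$. By (4),
$$(\sigma_+-\sigma_-)\int_K(\rho^2-|\beta-c|^2)_+\,d\mu(\beta)\ge0\qquad(c\in\mathbb R^d,\ \rho>0).$$
After normalization, these kernels form an approximate identity as $\rho\to0$. Hence $(\sigma_+-\sigma_-)\mu\ge0$. Since $\mu(K)=0$, we get $\mu=0$, a contradiction.

(ii) Necessity follows as in Theorem 1. For sufficiency, let $v\in V$ with $\|v\|<1$. For large $R$,
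$$f(\pm R(1+v))/R^\alpha=\pm(1+v)^\alpha,$$
so $(1+v)^\alpha\in V$ by Lemmas 1 and 2. As $\delta\to0$,
$$\delta^{-2}\big((1+\delta v)^\alpha-1-\alpha\delta v\big)\to\tfrac12\alpha(\alpha-1)v^2 .$$
Thus $V$ is closed under squaring, and so it is a closed algebra containing $1,a,b_2,\dots,b_m$. The Stone–Weierstrass theorem gives $V=E$. □

Part (ii) does not extend to every function of type III. Thus the finite-to-one assumption cannot be omitted from Theorem 1.

**Example 3.** Consider $\dot x=f(x)+u_1+\beta u_2$ on $K=[0,1]$, with $f(y)=\log(1+|y|)$. Let $\Delta(x)$ be the $L^1$ distance from $x$ to the affine functions of $\beta$. For $v=r(\beta-c)$,
$$0\le\max_Kf(v)-f(v(\beta))\le\log\big(1+|\beta-c|^{-1}\big),$$
and the integral of the right side over $K$ is bounded uniformly in $c$. Hence $\Delta(f(v))\le C$ for all affine $v$. Since $f$ is $1$-Lipschitz, $\Delta(f(x))\le C+\Delta(x)$ for all $x\in E$. By Gronwall's inequality, every trajectory from $0$ satisfies $\Delta(x(T,\cdot))\le Ce^T$. The ensemble is controllable in no fixed time, although its control fields separate points.

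## III. Uniform ensemble controllability of multi-dimensional semilinear ensemble systems

We now consider
$$\frac{d}{dt}X(t,\beta)=A(\beta)X(t,\beta)+f(X(t,\beta))+G(X(t,\cdot))(\beta)+B(\beta)U(t) \tag{6}$$
on $C(K,\mathbb R^n)$. The matrices $A$ and $B$ are continuous, and the first column of $B$ is $\mathbf 1=(1,\dots,1)'$. The Lipschitz function $f:\mathbb R\to\mathbb R$ acts on each component, and $G$ is bounded and Lipschitz. Following the reparameterization in [1], we identify $C(K,\mathbb R^n)$ with $C(K',\mathbb R)$, where $K'=K\times\{1,\dots,n\}$.

### A. Ensembles with diagonal drift

**Theorem 2.** *In (6), let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with each $\lambda_i$ finite-to-one. Form $D(\eta)$ by listing the $i$th row of $B(\beta)$ for each pair $(\beta,i)$ with $\lambda_i(\beta)=\eta$. Then (6) is uniformly ensemble controllable in time $T$ if and only if the rows of every $D(\eta)$ are linearly independent, in convex position, or distinct, according as $f$ is of type I, II, or III.*

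*Proof.* On $K'$, the system has the form (1) with $a(\beta,i)=\lambda_i(\beta)$. Theorem 1 applies. □

For instance, let $A(\beta)=\beta I_n$ on an interval. The linear ensemble needs $n$ inputs. With any nonlinearity of type II, the constant three-column matrix whose $i$th row is $(1,i,i^2)$ suffices.

### B. Ensembles with general drift

For an arbitrary system matrix, the following part of the picture remains. Let $\mathcal L$ be the closed span of the columns of $A^kB$, $k\ge0$. The linear part of (6) is uniformly ensemble controllable exactly when $\mathcal L=C(K,\mathbb R^n)$ [2].

**Proposition 3.** *If $\mathcal L=C(K,\mathbb R^n)$, then (6) is uniformly ensemble controllable in every time $T>0$, for every Lipschitz $f$. For $f$ of type I, this condition is also necessary for controllability in any given time.*

*Proof.* Lemma 1 and the first assertion of Lemma 2 use only that $x\mapsto ax$ is a bounded linear operator. Their proofs apply to $X\mapsto AX$, with $A\mathbf 1$ in place of the function $a$. Hence $\mathcal L\subset V$, which gives sufficiency.

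If $f$ is of type I, then (6) is a bounded perturbation of $\dot X=(A+\sigma_+I)X+BU$. The subspace $\mathcal L$ is invariant under $A+\sigma_+I$. By variation of constants, the states reached from $0$ in time $T$ lie within a bounded distance of $\mathcal L$. They cannot be dense if $\mathcal L$ is proper. □

## IV. Conclusion

For scalar ensembles with a finite-to-one drift, one uniform input, and a common Lipschitz nonlinearity, the Gramian of [1] still decides controllability in a fixed time. Its rows must be linearly independent, in convex position, or distinct, and the nonlinearity modulo bounded functions determines which condition applies. We have not classified controllability with free horizon outside the cases of Corollary 2. We also do not know whether convex position always suffices for type II when the level sets are infinite.

## Appendix A. Construction of the controls in Lemma 1

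Let $H=F+G$, and let $\Phi_t$ be its flow, which is the motion under $u=0$. Choose $\Lambda>0$ larger than $\operatorname{Lip}F+\operatorname{Lip}G$ and than $\sup\|G\|$. For $x,y,v\in E$ and $t\ge0$,
$$\|\Phi_t(x)-x-tH(x)\|\le\Lambda t^2e^{\Lambda t}\|H(x)\|,\qquad\|H(y+v)-F(v)\|\le\Lambda(1+\|y\|). \tag{7}$$

(i) Replacing $M_k$ by $M_k/\lambda$ reduces the claim to $\lambda=1$. After changing each $s_k$ by at most $1$ in norm, we may assume that $s_k\in\operatorname{conv}F(V)+V$. Fix $k$, put $\tau=1/M_k$, and write
$$s_k=\sum_{j=1}^q\theta_jF(v_j)+z,\qquad v_j,z\in V,\quad\theta_j\ge0,\quad\sum_j\theta_j=1 .$$
For $0<h\le1$, let $\Psi_h$ be the composition of the maps
$$y\mapsto\Phi_{\theta_jh}(y+v_j)-v_j,\qquad j=1,\dots,q,$$
followed by translation by $hz$. By (7), there is a constant $C_k$, independent of $y$ and $h$, such that
$$\|\Psi_h(y)-y-hs_k\|\le(\Lambda h+C_kh^2)(1+\|y\|).$$

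Take $h=\tau/N$, with $N$ so large that $h\le1$ and $C_kh\le\Lambda$. Given $x\in E$, set $y_l=\Psi_h^l(x)$. Then
$$1+\|y_{l+1}\|\le(1+2\Lambda h)(1+\|y_l\|)+h\|s_k\|,$$
so $1+\|y_l\|\le e^{2\Lambda\tau}(1+\|x\|+\tau\|s_k\|)$ for $l\le N$. Summing the errors gives
$$\|y_N-x-\tau s_k\|\le2\Lambda\tau e^{2\Lambda\tau}\big(1+\|x\|+\tau\|s_k\|\big). \tag{8}$$

The point $y_N$ is obtained from $x$ by finitely many translations by elements of $V$ and by free motions of total duration $\tau$. Each translation can be performed with arbitrarily small error in arbitrarily short time, and the flow is continuous. Hence $x$ can be steered arbitrarily close to $y_N$ in time less than $2\tau$. As $k\to\infty$, we have $\tau\to0$ and $\tau s_k\to w$, so the right side of (8) tends to zero. Thus $w\in W$.

(ii) If $S=E$, then (i) with $s_k=kw$ and $M_k=k$ gives $W=V=E$. If $V=E$, steer $x_0$ close to $\Phi_{-T}(x_F)$ in a short time $\tau$, and then apply $u=0$ for the time $T-\tau$. By continuity of the flow, the final state can be made arbitrarily close to $x_F$. □

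## Appendix B. Proof of Lemma 3

Discard the indices with $\mu_j=0$, and order the remaining nodes as $t_1<\dots<t_N$. By the Vandermonde determinant, there is a least $p$ with $\sum_j\mu_jt_j^p\ne0$, and $p\ge2$ by hypothesis. Replacing $(f,\mu)$ by $(-f,-\mu)$ if necessary, assume that this moment is positive. Suppose that $f$ is not of type I. We show that it lies within a bounded distance of a convex function.

A *rescaling sequence* is a sequence of the form
$$f_k(y)=\frac{f(c_k+r_ky)-\ell_k(y)}{M_k},$$
where $r_k\ne0$, $\ell_k$ is affine, and $M_k\to+\infty$. Since $\mu$ annihilates affine functions, every such sequence satisfies
$$\sum_j\mu_jf_k(c+rt_j)\ge-C/M_k\qquad(c,r\in\mathbb R). \tag{9}$$

**Step 1.** *Suppose that a rescaling sequence is uniformly bounded on each compact subset of an open interval $J$. Then a subsequence converges locally uniformly on $J$ to a function $g$ with $g^{(p)}\ge0$ in the sense of distributions.*

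Pass to a subsequence converging weak-\* in $L^\infty$ on each compact subinterval, with limit $g$. Let $g_\delta$ be the convolution of $g$ with a nonnegative smooth mollifier. By (9), $\sum_j\mu_jg_\delta(c+rt_j)\ge0$ wherever the terms are defined. Taylor expansion as $r\downarrow0$ gives $g_\delta^{(p)}\ge0$. Thus $g^{(p)}$ is a nonnegative measure. As $p\ge2$, we may take $g$ to be continuous.

To obtain uniform convergence, define
$$P_{i,\rho}h(y)=-\sum_{j\ne i}\frac{\mu_j}{\mu_i}\,\frac1\rho\int_0^\rho h\big(y+r(t_j-t_i)\big)\,dr .$$
Setting $c=y-rt_i$ in (9) and averaging over $r\in[0,\rho]$ gives
$$\mu_i\big(f_k(y)-P_{i,\rho}f_k(y)\big)\ge-C/M_k\qquad(y\in\mathbb R). \tag{10}$$
Fix a compact interval $Q\subset J$. For each small $\rho$, the functions $P_{i,\rho}f_k$ are equi-Lipschitz on $Q$ and converge pointwise to $P_{i,\rho}g$. They therefore converge uniformly on $Q$. The coefficients $-\mu_j/\mu_i$ sum to $1$, so $P_{i,\rho}g\to g$ uniformly on $Q$ as $\rho\to0$.

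The weights $\mu_i$ take both signs. Using (10) with a positive weight gives $\liminf_k\min_Q(f_k-g)\ge0$, and using it with a negative weight gives $\limsup_k\max_Q(f_k-g)\le0$. This proves the claim.

**Step 2.** *We have $p=2$ and $\mu_1>0$.*

Let $e(R)$ be the uniform distance on $[-R,R]$ from $f$ to the affine functions. It is nondecreasing, and $e(R)\le LR$. It is also unbounded. Otherwise a subsequence of the best affine approximations would converge, and $f$ would be of type I.

Choose $R_k\ge k$ with $e(R_k)/R_k\ge\frac12\sup_{R\ge k}e(R)/R$. Then
$$e(\lambda R_k)\le2\lambda e(R_k)\qquad(\lambda\ge1).$$
Let $f_k(y)=(f(R_ky)-\ell_k(y))/e(R_k)$, with $\ell_k$ chosen so that $|f_k|\le1$ on $[-1,1]$. On $[-\lambda,\lambda]$, the function $f_k$ is within $2\lambda$ of an affine function, and that affine function is bounded by $2\lambda+1$ on $[-1,1]$. Hence Step 1 applies with $J=\mathbb R$. The distance from the limit $g$ to the affine functions equals $1$ on $[-1,1]$ and is at most $2\lambda$ on $[-\lambda,\lambda]$.

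Take a smooth $\varphi\ge0$ supported in $(-1,1)$ and equal to $1$ near $0$. Subtracting an affine approximation from $g$ and integrating by parts gives
$$\int\varphi(y/\lambda)\,g^{(p)}(dy)=O(\lambda^{2-p})\qquad(\lambda\to\infty).$$
If $p\ge3$, then $g^{(p)}=0$, so $g$ is a polynomial. The bound $2\lambda$ then forces $g$ to be affine, a contradiction.

Thus $p=2$, and $g''$ is a finite nonzero positive measure. It follows that $g(\lambda y)/\lambda\to\sigma y+\omega y_+$ for some $\sigma\in\mathbb R$ and $\omega>0$. Passing to the limit in (9), first in $k$ and then in $\lambda$, we obtain
$$\sum_j\mu_j(c+rt_j)_+\ge0\qquad(c,r\in\mathbb R).$$
The choice $c=t_2$, $r=-1$ gives $\mu_1(t_2-t_1)\ge0$. Hence $\mu_1>0$.

**Step 3.** *The function $f$ lies within a bounded distance of a convex function.*

Let $\hat f_R$ be the greatest convex minorant of $f$ on $[-R,R]$. It is continuous, agrees with $f$ at $\pm R$, and is affine on each component of $\{f>\hat f_R\}$. If $\max(f-\hat f_R)$ is bounded in $R$, then $\hat f_R$ decreases as $R\to\infty$ to a convex function within a bounded distance of $f$, as required.

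Otherwise, along some sequence of radii, the maxima $M_k$ of $f-\hat f_R$ tend to infinity. Let $z_k$ be a point where the maximum is attained, and let $I_k$ be the component of $\{f>\hat f_R\}$ containing it. Let $c_k$ be an endpoint of $I_k$ nearest to $z_k$, and put $r_k=z_k-c_k$. Subtracting the affine function that equals $\hat f_R$ on $I_k$, we obtain a rescaling sequence with
$$f_k(0)=0,\qquad f_k(1)=1,\qquad0\le f_k\le1\ \text{ on }[0,2].$$
By Steps 1 and 2, a subsequence converges locally uniformly on $(0,2)$ to a convex function $g\le1$ with $g(1)=1$. A convex function with an interior maximum is constant, so $g\equiv1$.

Now apply (10) with $i=1$, $y=0$, and $\rho=1/(t_N-t_1)$. For $0<r\le\rho$ and $j>1$, the points $r(t_j-t_1)$ lie in $(0,1]$. Dominated convergence gives $P_{1,\rho}f_k(0)\to1$. Since $f_k(0)=0$, inequality (10) yields $-\mu_1\ge0$, contradicting Step 2. □
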